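# A Fixed Number of Kalman Filters Suffices for Near-Minimax Estimation under Arbitrary Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case state estimation for linear systems whose parameters jump, unobserved, among $M$ values, with disturbances acting on every state and measurement. The exact minimax recursion uses $M^N$ Kalman filters at time $N$. For unrestricted jumps, we prove that whenever the optimal gain from disturbance energy to point-wise error is finite, every larger gain is attained at all times by a bank of fixed size. No further observability, detectability or stability assumption is needed. If the state matrices are invertible, the size is polynomial in the inverse performance gap and the estimator is exponentially stable. An example with singular matrices has finite gain but no exponentially stable estimator. For jumps restricted by a graph, we obtain a fixed-size bank provided that some exponentially stable estimator exists.

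## 1 Introduction

Faults, maneuvers and changes of operating point are commonly modeled as jumps between linear systems. When the jumps are hidden, each mode history has its own Kalman filter, and the number of histories grows exponentially. An implementable estimator must therefore discard or merge filters.

Each reduction makes an error, and the estimator runs indefinitely. The errors may accumulate, and later measurements may favor a history that has been discarded. It is thus unclear whether bounded memory forces a loss of worst-case performance that no fixed number of filters can remove.

We show that, for unrestricted jumps, it does not.

### 1.1 Contributions

Kjellqvist [1] bounds the minimax performance level for a fixed unknown model. That paper closes by suggesting that jump-linear systems could be treated by propagating a constant number of quadratic functions. We prove three results on what such an estimator can achieve.

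1. For unrestricted jumps and a finite optimal level, a fixed-size bank attains any level above the optimum (Theorem 1). Finiteness is also necessary, so this hypothesis cannot be weakened.
2. If the state matrices are also invertible, the depth of the bank is logarithmic in the inverse gap, and the bank is exponentially stable (Theorem 2). For these systems, the existence of any finite-gain estimator therefore implies the existence of a finite-dimensional, exponentially stable one.
3. For jumps restricted by a graph, a fixed-size bank attains any level above the optimum if some exponentially stable estimator exists (Theorem 3).

The main new tool is Lemma 1. It says that a finite level forces any two explanations of the same measurements to come close to each other within every sufficiently long window.

### 1.2 Background

Fixed-size banks go back to Ackerson and Fu [3] and include the interacting-multiple-model algorithm [4]. These approximate a Bayesian filter. In the deterministic setting, relaxed dynamic programming [5, 6] prunes quadratic functions to a prescribed accuracy, and the number retained is an outcome of the computation. The bounded-complexity $\ell^\infty$ filters of [7] are worst-case optimal under a restricted information pattern.

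Moving-horizon estimators for hybrid and switched systems were analyzed under observability assumptions in [8, 9]. Hu [10] transfers robust stability from full-information to moving-horizon estimation for incrementally input/output-to-state stable systems. Schiller, Grüne and Müller [11] prove approximate optimality relative to an acausal benchmark, assuming a turnpike property. These results start from a hypothesis under which old information can be forgotten. We derive the required forgetting from the finiteness of the gain, and we compare with the best estimator that has unlimited memory.

Several ingredients are borrowed. The rule for combining filters is due to Kjellqvist and Rantzer [1, 2]. Restarting from an earlier estimate is standard in moving-horizon estimation, and exchanging tails of optimal paths is standard in turnpike theory. The dimension count in Lemma 1 is in the spirit of Babaali and Egerstedt [12]. Lemma 2 ends with Datko's argument [13], and the survivors of Section 3.4 adapt those of the Viterbi algorithm [14].

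### 1.3 Outline

Section 2 fixes notation. Section 3 describes the problem, the estimators and the results. Section 4 gives examples, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Notation

We write $|x|$ for the Euclidean norm, $|x|_A^2=x^{\mathsf T}Ax$, and $\|A\|$ for the induced norm. For a scalar sequence, $\ell[a,b)=\sum_{a\le t<b}\ell_t$. Further, $r_+=\max(r,0)$. The letter $C$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on the system and the weights.

## 3 Minimax estimation with a fixed-size bank

### 3.1 Problem statement

Consider
$$
x_{t+1}=F_{i_t}x_t+w_t,\qquad y_t=H_{i_t}x_t+v_t,\qquad i_t\in\{1,\dots,M\},\tag{1}
$$
with $x_t,w_t\in\mathbb R^n$ and $y_t,v_t\in\mathbb R^m$. An adversary chooses the initial state, the disturbances and the modes. Except in Section 3.4 and Appendix C, every mode sequence is allowed.

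Given positive definite $P_0,Q_i,R_i$, the stage costs and the energy of a trajectory $X$ of length $N$ are
$$
\ell_{-1}=|x_0|^2_{P_0^{-1}},\qquad \ell_t=|w_t|^2_{Q_{i_t}^{-1}}+|v_t|^2_{R_{i_t}^{-1}},\qquad E_N=\ell[-1,N).
$$
An estimator is any family of maps $\hat x_N=\mu_N(y_0,\dots,y_{N-1})$. It *attains the level* $\gamma$ if
$$
|x_N-\hat x_N|^2\le\gamma^2E_N\quad\text{for all }N\ge0\text{ and all trajectories.}\tag{2}
$$
This is the criterion of [1], with zero prior mean, imposed at every horizon. Let $\gamma_\star\in(0,\infty]$ be the infimum of the attainable levels.

We call an estimator *exponentially stable* if, for some $K<\infty$ and $\rho\in(0,1)$, all trajectories satisfy
$$
|x_N-\hat x_N|^2\le K\,U_N,\qquad U_N:=\sum_{t=-1}^{N-1}\rho^{N-t}\ell_t.\tag{3}
$$

For a given measurement record, let $V_N(x)$ be the least energy of a trajectory that produces the record and ends at $x$. If $\gamma_\star<\infty$, each record has a *center* $x^c$ such that
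$$
|x-x^c|^2\le\gamma_\star^2V_N(x)\quad\text{for all }x.\tag{4}
$$
To obtain it, take a limit point of estimates whose levels decrease to $\gamma_\star$.

Two trajectories $X,X'$ are *compatible* if they have the same outputs. We then write $e_t=|x_t-x_t'|^2$. By (4),
$$
e_t\le2\gamma_\star^2(E_t+E_t').\tag{5}
$$

### 3.2 Forward recursions

A *filter* is a triple $(\breve x,P,c)$ representing the function $|x-\breve x|^2_{P^{-1}}+c$. Its update with mode $i$ and measurement $y$ is
$$
\begin{gathered}
\tilde R=R_i+H_iPH_i^{\mathsf T},\qquad K=F_iPH_i^{\mathsf T}\tilde R^{-1},\qquad \breve x^+=F_i\breve x+K(y-H_i\breve x),\\
P^+=Q_i+F_iPF_i^{\mathsf T}-K\tilde RK^{\mathsf T},\qquad c^+=c+|y-H_i\breve x|^2_{\tilde R^{-1}}.
\end{gathered}
$$
For a fixed mode sequence, this recursion computes the least energy as a function of the final state [2, 15]. Hence $V_N$ is the minimum of $M^N$ filters.

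The *bank with parameters* $(T,\gamma)$ starts with $\hat x_0=0$ and the filter $(0,P_0,0)$. At each time $N\ge1$ it performs three steps.

1. Replace every filter by its $M$ updates with $y_{N-1}$.
2. With $j$ ranging over the oldest filters, output
$$
\hat x_N=\arg\min_{b}\max_j\Big\{|b-\breve x_j|^2_{(I-\gamma^{-2}P_j)^{-1}}-\gamma^2c_j\Big\}.\tag{6}
$$
3. Delete the filters that have been updated $T$ times, and add the filter $(\hat x_N,P_0,0)$.

The bank holds at most $(T+1)M^T$ filters. It is *well defined* if $P_j\prec\gamma^2I$ whenever (6) is evaluated. In that case (6) is a strictly convex problem.

The oldest filters were started at $s=(N-T)_+$. Their minimum is
$$
W_N(x)=\min\Big\{|x_s-\hat x_s|^2_{P_0^{-1}}+\ell[s,N)\;:\;x_N=x\Big\},\tag{7}
$$
taken over paths of (1) on $[s,N]$ with the observed outputs. Completing the square shows that (6) is the same as
$$
\hat x_N=\arg\min_b\,\sup_x\big\{|x-b|^2-\gamma^2W_N(x)\big\}.\tag{8}
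$$

### 3.3 Unrestricted jumps

**Theorem 1 (Fixed-size bank).** *Let the jumps be unrestricted and $\gamma_\star<\infty$. For every $\gamma>\gamma_\star$ and $\varepsilon>0$ there is a $T_0$ such that, for all $T\ge T_0$, the bank with parameters $(T,\gamma)$ is well defined and attains the level $\gamma$. Moreover, for every $N$ and every record there is a number $\kappa_N$ with*
$$
|W_N(x)+\kappa_N-V_N(x)|\le\varepsilon V_N(x)\quad\text{for all }x.\tag{9}
$$

Thus, up to an additive constant, a fixed number of recursively computed quadratics represents the whole history with small relative error. The constant is not needed, since it does not affect (8).

**Theorem 2 (Invertible state matrices).** *Let the jumps be unrestricted, $\gamma_\star<\infty$, and every $F_i$ invertible. There is a $C_0$, depending only on the system and the weights, such that if $\gamma_\star<\gamma\le2\gamma_\star$ and*
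$$
T\ge C_0\Big(1+\log\frac{\gamma_\star}{\gamma-\gamma_\star}\Big),
$$
*then the bank with parameters $(T,\gamma)$ is well defined, attains the level $\gamma$, and is exponentially stable.*

For a given system, the number of filters is therefore polynomial in $1/(\gamma-\gamma_\star)$. Invertibility holds for all models obtained by sampling linear ordinary differential equations.

**Corollary 1.** *For unrestricted jumps and invertible $F_i$, the following are equivalent:*

- (a) *some estimator satisfies (2) with a finite $\gamma$;*
- (b) *some estimator satisfies $\sum_{t\le N}|x_t-\hat x_t|^2\le KE_N$ with a finite $K$;*
- (c) *some estimator satisfies $|x_N-\hat x_N|^2\le K\max_{t<N}\ell_t$ with a finite $K$;*
- (d) *some fixed-size bank is exponentially stable.*

*Proof.* Theorem 2 gives (a)⇒(d). Summing geometric series in (3) gives (b) and (c), and each of these implies (a). ∎

**Remark 1.** The proofs use only that $\ell_t$ is a positive definite quadratic form in $(w_t,v_t)$. They therefore cover filtering as well. A measurement $H_ix_{t+1}+v_t$ equals $H_iF_ix_t+(H_iw_t+v_t)$, and the filter update acquires the usual cross term.

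### 3.4 Restricted jumps

Now let the allowed mode sequences be the edge labels of walks in a finite directed graph. This covers dwell-time constraints and fixed models. A trajectory includes its walk, and $\gamma_\star$ and $V_N$ refer to allowed trajectories.

Fix $\rho$ and a weight $\nu>0$. At time $N\le T$, the *candidates* are all allowed trajectories with the observed outputs. At time $N>T$, they are those that extend a survivor from one of the times $N-T,\dots,N-1$. At each time and each reachable vertex, the *survivor* is a candidate that ends there and minimizes $E_N+\nu U_N$. Only its final state, $E_N$ and $U_N$ are stored.

Let $W_N(x)$ be the least energy of a candidate ending at $x$. This is a minimum of at most one filter for each walk of length at most $T$. Selecting the survivors takes equally many least-squares problems of length at most $T$.

**Theorem 3 (Restricted jumps).** *Suppose that some estimator satisfies (3) on the allowed trajectories, and use its $\rho$. There are $\nu$ and $C_0$ such that, for all $T\ge C_0$, all $N$ and all records,*
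$$
V_N\le W_N\le(1+C_0/T)V_N.
$$
*For every $\gamma>\gamma_\star$ and all sufficiently large $T$, the estimate (8) attains the level $\gamma$.*

## 4 Examples

In both examples the weights are identity matrices and the jumps are unrestricted.

**Example 1.** Let $F_\pm=\begin{bmatrix}2&1\\0&\pm1/2\end{bmatrix}$ and $H_\pm=[1\;\;0]$. The second state is $O(\sqrt{E_N})$, so the estimate $(2y_{N-1},0)$ has a finite level and Theorem 2 applies. However, the two noise-free trajectories from $x_0=(0,1)$ have the same $y_0$ and different $x_1$. No incremental detectability bound in terms of differences of initial states, additive disturbances and outputs can hold.

**Example 2.** This system has $\gamma_\star<\infty$ but no exponentially stable estimator. Hence invertibility cannot be dropped from Theorem 2, and Theorem 1 cannot be deduced from exponential stability.

Let $x=(\xi,z)$ with $\xi=(p,q,r)$. The modes are pairs $(j,\sigma)$ with $j\in\{0,1,2\}$ and $\sigma=\pm1$. Apart from the additive disturbances,
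$$
\xi^+=A_j\xi,\qquad z^+=\sigma p,\qquad y=(\mathbf e_j\otimes\xi,\ \sigma q,\ \sigma r).
$$
Here $\mathbf e_0,\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^3$, and
$$
A_0\xi=2p\,(1,1,1),\qquad A_1=\operatorname{diag}(\tfrac14,\tfrac12,\tfrac1{16}),\qquad A_2=\operatorname{diag}(\tfrac14,\tfrac18,2).
$$

*The level is finite.* We first show that
$$
|p_t|\le|q_t|+|r_t|+C\sqrt{E_t}.\tag{10}
$$
If $A_0$ has not been used, then $p$ obeys a stable recursion and (10) follows. Otherwise, let the last use of $A_0$ produce $\pi(1,1,1)$, and let it be followed by $\alpha$ uses of $A_1$ and $\beta$ uses of $A_2$, in any order. Up to errors $O(\sqrt{E_t})$,
$$
p_t=4^{-\alpha-\beta}\pi,\qquad q_t=2^{-\alpha}8^{-\beta}\pi,\qquad 2^{-\beta}r_t=16^{-\alpha}\pi.
$$
In the last relation, the disturbances have coefficients $16^{-a}2^{-b}$ with distinct pairs of nonnegative integers $(a,b)$, and these are square summable. Since $4^{-\alpha-\beta}\le\max(2^{-\alpha}8^{-\beta},16^{-\alpha})$, we obtain (10).

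Now take compatible trajectories, and call a quantity small if it is $O(\sqrt{E_N+E_N'})$. Consider time $N-1$. If $j\ne j'$, both $\xi$ and $\xi'$ are small. If $j=j'$, then $\xi-\xi'$ is small. If in addition $\sigma\ne\sigma'$, then $q,q',r,r'$ are small, and so are $p,p'$ by (10). In every case $x_N-x_N'$ is small. A minimizer of $V_N$ therefore attains a finite level.

*No estimator satisfies (3).* Let $\alpha,k\ge1$, start at $x_0=(1,0,0,0)$, and use $\sigma=1$. Apply $A_0$ for $4\alpha$ steps and then $A_1$ for $\alpha$ steps, which gives $\xi=(4^\alpha,8^\alpha,1)$. In the last of these steps, cancel $r$ by a unit disturbance. Then apply $A_2$ for $\alpha+k$ steps, reaching $\xi=(4^{-k},8^{-k},0)$.

Take one more step with either sign, and cancel the output $\sigma q$ by measurement noise. The two resulting trajectories are compatible, with $e_N=4\cdot16^{-k}$ and $U_N,U_N'\le64^{-k}+2\rho^\alpha$. Letting $\alpha\to\infty$ and then $k\to\infty$ contradicts (3).

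## 5 Conclusions

Under unrestricted jumps, the infimum of the levels attained by fixed-size banks equals the minimax level. With invertible state matrices and a finite level, the gap closes exponentially in the depth of the bank, and the same bank has bounded error under persistent bounded disturbances.

The results concern the full state and use the positive definiteness of $Q_i$. The designer must supply a $\gamma>\gamma_\star$. The depth given by the proof of Theorem 1 is very large, and we have not optimized the constants in any of the theorems.

### 5.1 Future work

We do not know whether the hypothesis of Theorem 3 can be weakened to $\gamma_\star<\infty$. Lemma 1 remains true for restricted jumps, but two trajectories may meet at different vertices, and then their tails cannot be exchanged. The smallest bank size needed for a given gap is also open.

# Appendix

## A Proofs

### A.1 Proof strategy

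Compatible trajectories nearly meet in every long window. At a meeting their tails can be exchanged at little cost. The prior at the start of the window then affects $W_N$ essentially only through an additive constant, which (8) ignores. This proves Theorem 1.

For Theorem 2, we show that the distant past can be replaced by a different and cheaper one. For Theorem 3, we compare with the survivors at times when the true disturbance has been small.

Two elementary tools, splicing (Lemma 5) and the analysis of (8) (Lemma 6), are collected in Appendix D. Throughout, $\lambda$ is an upper bound on the norms of $P_0^{-1}$, $Q_i^{-1}$ and $R_i^{-1}$, and
$$
g=\frac{\gamma+\gamma_\star}2,\qquad \bar\gamma^2=\gamma^2-\frac{(\gamma-g)^2}4=\gamma^2-\frac{(\gamma-\gamma_\star)^2}{16}.
$$

### A.2 Near meetings

**Lemma 1.** *Let $\gamma_\star<\infty$. For every $\eta>0$ there is an integer $L$ such that any two compatible trajectories of length $N\ge L$ satisfy*
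$$
e_\tau\le\eta^2(E_N+E_N')\quad\text{for some }\tau\in(N-L,N].
$$

*Proof.* By (5) and scaling, we may assume $E_N+E_N'=1$. Put $z_t=(x_t,x_t')$, $\omega_t=(w_t,w_t')$ and
$$
\mathbf F_t=\operatorname{diag}(F_{i_t},F_{i_t'}),\qquad \mathbf H_t=[H_{i_t}\;\;{-H_{i_t'}}],\qquad D=[I\;\;{-I}].
$$
Then $z_{t+1}=\mathbf F_tz_t+\omega_t$, $\mathbf H_tz_t=v_t'-v_t$ and $|Dz_t|^2=e_t$. The vectors $\omega_t$, $\mathbf H_tz_t$ and $Dz_t$ are bounded by $C$, although $z_t$ may be arbitrarily large.

For $t\le j\le N$ define subspaces by
$$
\mathcal N_t^t=\mathbb R^{2n},\qquad \mathcal N_t^j=\{z:\mathbf H_tz=0,\ Dz=0,\ \mathbf F_tz\in\mathcal N_{t+1}^j\}\quad(t<j).\tag{11}
$$

*Step 1: distance to the subspaces.* The space $\mathcal N_t^{t+k}$ is the kernel of the $k$-step observability matrix $\mathcal O$ for the outputs $\mathbf H$ and $D$. The vector $\mathcal Oz_t$ differs from the actual values of these outputs by a linear function of $\omega_t,\dots,\omega_{t+k-2}$. It is therefore bounded in terms of $k$. For each $k$ only finitely many matrices $\mathcal O$ occur. Hence there are constants $d_k$, independent of the trajectories, with
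$$
\operatorname{dist}(z_t,\mathcal N_t^{t+k})\le d_k\qquad(t+k\le N).\tag{12}
$$

*Step 2: an interval on which the subspaces have settled.* Set $k_0=1$ and $k_{r+1}=k_r+q_r^2$, where $q_r$ is an integer with
$$
q_r\ge4\gamma_\star^2(1+\lambda d_{k_r}^2)/\eta^2.
$$
Let $L=k_{2n+1}$. We claim that there are $r\in\{0,\dots,2n\}$ and $[a,b]\subseteq[N-L,N]$ with $b-a=k_{r+1}$ such that
$$
\mathcal N_t^{t+k_r}=\mathcal N_t^b\quad\text{for }a\le t\le b-k_r.\tag{13}
$$

Let $J_t=\{j\in[t,N):\mathcal N_t^{j+1}\ne\mathcal N_t^j\}$. The subspaces decrease with $j$, so $|J_t|\le2n$. By (11), if $j\in J_t$ and $j>t$, then $j\in J_{t+1}$.

Start with $r=2n$ and $[a,b]=[N-L,N]$. We maintain the property that $J_a$ has at least $2n-r$ elements $j\ge b$. Suppose that (13) fails at $t$. Then $J_t$ contains those elements and also an element of $[t+k_r,b)$. If $r=0$, this contradicts $|J_t|\le2n$. Otherwise, replace $(a,b,r)$ by $(t,t+k_r,r-1)$, which preserves the property. The process terminates, and the claim follows.

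*Step 3: a cheap pair with the same separation.* Write $q=q_r$, $d=d_{k_r}$ and $\mathcal N_t=\mathcal N_t^b$. For $a\le t\le a+q^2$, let $p_t$ be the projection of $z_t$ onto $\mathcal N_t^\perp$. By (12) and (13), $|p_t|\le d$.

Divide $[a,a+q^2)$ into $q$ blocks of length $q$. On one block $[\sigma,\tau)$, the two trajectories together have energy at most $1/q$. Put $\alpha_t=(t-\sigma)/q$. Keeping the modes, define $\tilde z_t=0$ for $t\le\sigma$ and
$$
\tilde z_{t+1}=\mathbf F_t\tilde z_t+\alpha_t\omega_t+p_{t+1}/q\qquad(\sigma\le t<\tau).
$$
Then
$$
\tilde z_{t+1}-\alpha_{t+1}z_{t+1}=\mathbf F_t(\tilde z_t-\alpha_tz_t)+(p_{t+1}-z_{t+1})/q.
$$
By induction and (11), $\tilde z_t-\alpha_tz_t\in\mathcal N_t$ for $\sigma\le t\le\tau$. Since $\tau<b$, it follows that $\mathbf H_t\tilde z_t=\alpha_t(v_t'-v_t)$ on the block and $D\tilde z_\tau=Dz_\tau$.

Give the two halves of $\tilde z$ the measurement noises $\alpha_tv_t$ and $\alpha_tv_t'$ on the block, and no disturbance before it. They are then compatible, with total energy at most $2/q+2\lambda d^2/q$. Applying (5) to them gives
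$$
e_\tau\le4\gamma_\star^2(1+\lambda d^2)/q\le\eta^2.\qquad∎
$$

### A.3 Proof of Theorem 1

Here $C$ may depend on $\gamma$, but not on $T$, $N$ or the record. Decrease $\varepsilon$ so that $\gamma_\star^2\le(1-\varepsilon)g^2$ and $(1+\varepsilon)\bar\gamma^2\le\gamma^2$.

If (9) holds at time $N$, then (4) allows us to apply Lemma 6 to $f=W_N+\kappa_N$. It shows that $\hat x_N$ is well defined and
$$
|x-\hat x_N|^2\le\gamma^2V_N(x)\quad\text{for all }x.\tag{14}
$$
It therefore suffices to prove (9) by induction on $N$. For $N\le T$ we have $W_N=V_N$. Let $N>T$ and $s=N-T$, and assume (14) at time $s$.

Give each path $X$ on $[s,N]$ with the observed outputs two costs,
$$
\mathcal V(X)=V_s(x_s)+\ell[s,N),\qquad \mathcal W(X)=|x_s-\hat x_s|^2_{P_0^{-1}}+\ell[s,N).
$$
For a fixed final state, their minima are $V_N$ and $W_N$. By (14), $\mathcal W\le C\mathcal V$.

Let $x^\circ$ minimize $V_N$, and put $V^\circ=V_N(x^\circ)$. A minimizer of $V_s$ has value at most $V^\circ$, so it lies within $\gamma\sqrt{V^\circ}$ of $\hat x_s$. Since $\sqrt{V_s}$ is $\sqrt\lambda$-Lipschitz by Lemma 5, we obtain $\mathcal V\le C(V^\circ+\mathcal W)$.

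Fix $x$. By these two comparisons, every $\mathcal V$-optimal or $\mathcal W$-optimal path ending at $x$ or $x^\circ$ has $\mathcal V\le CV_N(x)$. It thus extends back to time zero with the observed outputs and energy at most $CV_N(x)$.

Take a $\mathcal V$-optimal path to $x$ and a $\mathcal W$-optimal path to $x^\circ$. Let $\eta\le1$ and $T\ge L$. Lemma 1 gives a $\tau\in(s,N]$ with $e_\tau\le C\eta^2V_N(x)$. Exchange the tails at $\tau$. The states at time $s$ are unchanged, and by Lemma 5 the total cost increases by at most $C\eta V_N(x)$. Hence
$$
V_N(x^\circ)+W_N(x)\le V_N(x)+W_N(x^\circ)+C\eta V_N(x).
$$
The same argument with the endpoints interchanged gives
$$
V_N(x)+W_N(x^\circ)\le V_N(x^\circ)+W_N(x)+C\eta V_N(x).
$$
Choose $\eta$ with $C\eta\le\varepsilon$, and let $T_0$ be the corresponding $L$. Then (9) holds with $\kappa_N=V_N(x^\circ)-W_N(x^\circ)$. ∎

## B Invertible state matrices

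Throughout this section, $\gamma_\star<\infty$ and every $F_i$ is invertible.

### B.1 Replacing the past

Let $\Phi(x)$ be the infimum of the energy over trajectories of any length, with any outputs, that end at $x$. The function $\Phi$ is homogeneous of degree two, and $\sqrt\Phi$ is $\sqrt\lambda$-Lipschitz. Along every trajectory, $\Phi(x_{t+1})\le\Phi(x_t)+\ell_t$.

**Lemma 2.** *For some $\rho<1$, every trajectory satisfies $\Phi(x_N)\le CU_N$.*

*Proof.* The set $Z=\{\Phi=0\}$ is closed and invariant under every $F_i$. Fix a subspace $\Pi_0\subseteq Z$ of the largest possible dimension $k$. For any mode sequence, the spaces $\Pi_{t+1}=F_{i_t}\Pi_t$ lie in $Z$. By invertibility they have dimension $k$.

For $r\le t$, let $\Psi_{t,r}$ be $F_{i_{t-1}}\cdots F_{i_r}$ followed by the orthogonal projection onto $\Pi_t^\perp$. Then $\Psi_{t,r}=\Psi_{t,j}\Psi_{j,r}$ for $r\le j\le t$. We claim that
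$$
c:=\sup\big\|[\Psi_{t,0}\ \cdots\ \Psi_{t,t}]\big\|<\infty,
$$
where the supremum is over all $t$ and all mode sequences.

Let $u=\sum_{r=0}^t\Psi_{t,r}w_{r-1}$ with $\sum_r|w_{r-1}|^2\le1$. Every point of $u+\Pi_t$ is reached from a point of $w_{-1}+\Pi_0$ by the disturbances $w_0,\dots,w_{t-1}$. Thus $\Phi\le\lambda$ on $u+\Pi_t$. For $u\ne0$, homogeneity gives
$$
\Phi(\alpha u/|u|+\pi)\le\lambda\alpha^2/|u|^2\qquad(\alpha\in\mathbb R,\ \pi\in\Pi_t).
$$
If $c=\infty$, choose a sequence with $|u|\to\infty$ along which $u/|u|$ and $\Pi_t$ converge. The limits are orthogonal and span a subspace of $Z$ of dimension $k+1$. This is a contradiction, so the claim holds.

It follows that
$$
(t-r+1)\|\Psi_{t,r}\|^2\le\sum_{j=r}^t\|\Psi_{t,j}\|^2\|\Psi_{j,r}\|^2\le nc^4.
$$
Products of a fixed length thus have norm at most $1/2$, and $\|\Psi_{t,r}\|\le C\rho^{t-r}$ for some $\rho<1$. For a given trajectory, put $w_{-1}=x_0$. By the Cauchy–Schwarz inequality,
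$$
\Phi(x_N)\le\lambda\operatorname{dist}(x_N,\Pi_N)^2=\lambda\Big|\sum_{r=0}^N\Psi_{N,r}w_{r-1}\Big|^2\le CU_N.\qquad∎
$$

For compatible trajectories, write $\Lambda_t=\ell_t+\ell_t'$.

**Lemma 3.** *After increasing $\rho<1$ if necessary, compatible trajectories satisfy $e_N\le C(U_N+U_N')$.*

*Proof.* Replace both pasts before time $s$ by one past that reaches $x_s$ with energy arbitrarily close to $\Phi(x_s)$. Attach it to $X'$ by Lemma 5. The new trajectories are compatible. Up to an arbitrarily small error, their total energy at the original time $t$ is at most $CB(s,t)$, where
$$
B(s,t)=\Phi(x_s)+e_s+\Lambda[s,t).
$$
Thus (5) gives $e_t\le CB(s,t)$, and Lemma 1 gives a $\tau\in(s,s+L]$ with $e_\tau\le C\eta^2B(s,s+L)$. Since $\Phi(x_\tau)\le\Phi(x_s)+\ell[s,\tau)$, for $\eta\le1$ we get
$$
e_{s+L}\le CB(\tau,s+L)\le C\eta^2e_s+C\big(\Phi(x_s)+\Lambda[s,s+L)\big).
$$
Fix $\eta$ with $C\eta^2\le1/2$, and increase $\rho$ so that $\rho^L>1/2$. By Lemma 2,
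$$
e_{s+L}\le\tfrac12e_s+C(U_{s+L}+U_{s+L}').
$$
As $U_s\le\rho^{-L}U_{s+L}$, the assertion follows by induction, with (5) covering $N<L$. ∎

### B.2 Optimal paths follow the true trajectory

**Lemma 4.** *There is a $\theta\in(\rho,1)$ with the following property. Let $X,X'$ be compatible, and suppose that $X'$ minimizes $\ell'[s,N)$ given its outputs and its states at $s$ and $N$. Let $h\ge1$ and $s+h<\tau\le N-h$, and put $u_\tau=\sum_t\theta^{|t-\tau|}\ell_t$. Then*
$$
G:=\sum_t\theta^{|t-\tau|}\Lambda_t\le Cu_\tau+C\theta^h\sum_t\theta^{(s-t)_+}\Lambda_t,
$$
*where the sums run over $-1\le t<N$.*

*Proof.* For $1\le k\le h$, splice from $X'$ to $X$ at $\tau-k$ and back at $\tau+k$. Put $\bar U=U+U'$. Optimality and Lemmas 3 and 5 give
$$
\Lambda[\tau-k,\tau+k)\le2\,\ell[\tau-k,\tau+k)+C(\bar U_{\tau-k}+\bar U_{\tau+k}).
$$
For $\theta\in[\sqrt\rho,1)$, multiply by $(1-\theta)\theta^{k-1}$ and sum over $k$.

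On the left, $\Lambda_t$ has coefficient at least $(\theta^{|t-\tau|}-\theta^h)_+$. The left side is therefore at least $G-\theta^h\sum_t\theta^{(s-t)_+}\Lambda_t$.

On the right, the first terms sum to at most $2u_\tau/\theta$. For the remaining terms, use
$$
\sum_a\theta^{|a-\tau|}\rho^{|a-t|}\le\theta^{|t-\tau|}\sum_a\rho^{|a-t|/2}.
$$
They sum to at most $C(1-\theta)G$, with $C$ independent of $\theta$. Choose $\theta$ with $C(1-\theta)\le1/2$ and move this term to the left. ∎

### B.3 Proof of Theorem 2

Constants are now independent of $T$, $N$ and $\gamma\in(\gamma_\star,2\gamma_\star]$. For $N\le T$, (4) and Lemma 6 give the level $\gamma$. Proceed by induction, with $N>T$, $s=N-T$ and $h=\lfloor T/3\rfloor$. Let $X$ be any trajectory with the observed outputs, and put
$$
S=|x_s-\hat x_s|^2+\sum_t\theta^{(s-t)_+}\ell_t.
$$

*Step 1: a bound for each splitting time.* Fix $\tau\in(s+h,s+2h]$. Let $A$ be the least cost of reaching the point $x_\tau$ at time $\tau$, with the prior and outputs used in (7). Then
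$$
A\le CS,\qquad W_N(x_N)\le A+\ell[\tau,N).\tag{15}
$$

For $\xi\in\mathbb R^n$, let $X'$ attain $W_N(\xi)$, and splice the past of $X$ onto it at time $s$. Then $\sum_t\theta^{(s-t)_+}\Lambda_t\le C(S+W_N(\xi))$. By Lemma 4,
$$
G\le Cu_\tau+C\theta^h(S+W_N(\xi)).\tag{16}
$$
By Lemmas 2 and 3, each of $\Phi(x_\tau)$, $e_\tau$ and $\ell'_{\tau-1}$ is at most $CG$. Redirecting $X'$ to $x_\tau$ therefore gives
$$
A\le W_N(\xi)-\ell'[\tau,N)+CG.\tag{17}
$$

Let $\delta>0$, and choose a past that reaches $x_\tau$ with energy at most $\Phi(x_\tau)+\delta$. Its outputs, followed by $y_\tau,\dots,y_{N-1}$, form a record that does not depend on $\xi$. Let $x^c$ be a center of that record. Splicing this past onto the tail of $X'$, we obtain from (4) and (17) that
$$
|\xi-x^c|^2\le\gamma_\star^2\big(W_N(\xi)-A+CG+2\delta\big).
$$
Insert (16), write $W_N=(W_N-A)+A$, and use $A\le CS$. For all $\xi$,
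$$
|\xi-x^c|^2\le\gamma_\star^2(1+C_1\theta^h)f(\xi),\qquad f:=W_N-A+C_2(u_\tau+\theta^hS)+2\delta.
$$
Suppose that $\gamma_\star^2(1+C_1\theta^h)\le g^2$. Then Lemma 6 applies to $f$, which differs from $W_N$ by a constant, so $\hat x_N$ is well defined. Using (15) and letting $\delta\to0$ gives
$$
|x_N-\hat x_N|^2\le\bar\gamma^2\big(\ell[\tau,N)+C_2u_\tau+C_2\theta^hS\big).\tag{18}
$$

*Step 2: the level.* Let $\tau_0=s+h+1$ and $\beta\in[\sqrt\theta,1)$. Sum (18) over $\tau=\tau_0+j$, $0\le j<h$, with weights $(1-\beta)\beta^j$. Consider the coefficient of $\ell_{\tau_0+i}$ arising from $\ell[\tau,N)+C_2u_\tau$. For $i<0$ it is at most $C(1-\beta)$. For $i\ge0$ it is at most
$$
1-\beta^{i+1}+C_2(1-\beta)\sum_j\beta^j\theta^{|i-j|}\le1-\beta^{i+1}+C(1-\beta)\beta^i.
$$
These constants do not depend on $\beta$. Fix $\beta$ so close to one that all the coefficients are at most one.

By induction, $S\le(1+\gamma^2)E_N$. Hence
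$$
(1-\beta^h)|x_N-\hat x_N|^2\le\bar\gamma^2(1+C\theta^h)E_N.
$$
If $\beta^h$ is at most a sufficiently small constant times $(\gamma-\gamma_\star)^2/\gamma_\star^2$, this gives the level $\gamma$, and the supposition in Step 1 holds too. The stated bound on $T$ ensures this for a suitable $C_0$.

*Step 3: stability.* After increasing $C_0$, (18) also gives
$$
|x_N-\hat x_N|^2\le\tfrac12|x_s-\hat x_s|^2+C\sum_t\theta^{(s-t)_+}\ell_t.
$$
Iterating as in Lemma 3 proves (3), with constants that may depend on $T$. ∎

## C Restricted jumps

*Proof of Theorem 3.* The hypothesis gives $\gamma_\star<\infty$ and $e_t\le C(U_t+U_t')$ for compatible allowed trajectories. Candidates are allowed trajectories, so $W_N\ge V_N$, with equality for $N\le T$.

Let $N>T$ and $h=\lfloor T/3\rfloor$. Fix an allowed trajectory $X$ with the observed outputs, and set $\ell_t=0$ for $t\ge N$. For $k\ge1$, choose $t_k\in((2k-1)h,2kh]$ to minimize $\ell_t+U_t$. Then $h<t_{k+1}-t_k\le T$ and
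$$
\sum_k(\ell_{t_k}+U_{t_k})\le\frac{E_N}{h(1-\rho)}.\tag{19}
$$

For $t_k<N$, let $E^k$ and $U^k$ belong to the survivor at time $t_k$ at the vertex visited by $X$. Put $\sigma_k=E^k+\nu U^k$. Since $t_1\le T$, we have $\sigma_1\le E_{t_1}+\nu U_{t_1}$.

Extend this survivor along the edges of $X$. Adjust both disturbances in the first step so that it produces $y_{t_k}$ and lands at $x_{t_k+1}$, and then follow $X$. The first step costs at most $\ell_{t_k}+\Delta_k$, where
$$
\Delta_k=\ell_{t_k}+C_1(U^k+U_{t_k}).
$$
Choose $\nu=1+2C_1$, and take $T$ so large that $\nu\rho^h\le1$. If $t_{k+1}<N$, the extension is a candidate at that time, with discounted energy at most $\rho^h(U^k+\Delta_k)+U_{t_{k+1}}$. Thus
$$
\begin{aligned}
\sigma_{k+1}&\le E^k+\ell[t_k,t_{k+1})+U^k+2\Delta_k+\nu U_{t_{k+1}}\\
&=\sigma_k+\ell[t_k,t_{k+1})+2\ell_{t_k}+2C_1U_{t_k}+\nu U_{t_{k+1}}.
\end{aligned}
$$
For the last $t_k<N$, the extension is a candidate at time $N$, so
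$$
W_N(x_N)\le\sigma_k+\ell[t_k,N)+\ell_{t_k}+C_1U_{t_k}.
$$
Summing and using (19) gives $W_N(x_N)\le(1+C/h)E_N$. Minimizing over $X$ proves the first assertion.

Finally, (4) and $W_N\ge V_N$ allow us to apply Lemma 6 to $W_N$. It gives the level $\gamma$ as soon as $\bar\gamma^2(1+C_0/T)\le\gamma^2$. ∎

## D Lemmata

**Lemma 5 (Splicing).** *Let the jumps be unrestricted. A trajectory that ends at $x$, with last stage cost $\ell$, can be redirected to end at any $x'$ without changing its outputs. It can then be continued by any path starting at $x'$. With $e=|x-x'|^2$, the redirection adds at most*
$$
2\sqrt{\lambda\ell e}+\lambda e\le\ell+2\lambda e
$$
*to the last stage cost. In particular, $\sqrt{V_N}$ and $\sqrt\Phi$ are $\sqrt\lambda$-Lipschitz.*

*Proof.* Add $x'-x$ to the last process disturbance, or to $x_0$ if the length is zero. The bounds are the triangle inequality for the norms defined by the stage cost and by the energy. ∎

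**Lemma 6 (Minimax combination).** *Let $f(x)=\min_j\{|x-\breve x_j|^2_{P_j^{-1}}+c_j\}$ be a finite minimum with $P_j\succ0$. Let $0<g<\gamma$, and suppose that $|x-x^c|^2\le g^2f(x)$ for all $x$. Then $P_j\preceq g^2I$, and*
$$
\varphi(b)=\sup_x\{|x-b|^2-\gamma^2f(x)\}
$$
*has a unique minimizer $\hat x$. It satisfies*
$$
|x-\hat x|^2\le\big(\gamma^2-(\gamma-g)^2/4\big)f(x)\quad\text{for all }x.
$$

*Proof.* Letting $x\to\infty$ along rays gives $P_j\preceq g^2I$, so $\varphi$ is finite. The function $\varphi(b)-|b|^2$ is a supremum of affine functions and is therefore convex. Hence $\varphi$ has a unique minimizer, and
$$
\varphi(\hat x)+|x^c-\hat x|^2\le\varphi(x^c)\le0.
$$
It follows that $|x-\hat x|^2\le\gamma^2f(x)-|x^c-\hat x|^2$. This proves the bound when $|x^c-\hat x|\ge\frac12(\gamma-g)\sqrt{f(x)}$.

Otherwise, the triangle inequality gives $|x-\hat x|\le\frac12(\gamma+g)\sqrt{f(x)}$. This suffices because $(\gamma+g)^2+(\gamma-g)^2\le4\gamma^2$. ∎

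## References

[1] O. Kjellqvist. Minimax performance limits for multiple-model estimation. arXiv:2312.05159, 2023.

[2] O. Kjellqvist and A. Rantzer. Minimax adaptive estimation for finite sets of linear systems. *American Control Conference*, 2022. arXiv:2103.02479.

[3] G. A. Ackerson and K. S. Fu. On state estimation in switching environments. *IEEE Trans. Automat. Control* 15, 1970.

[4] H. A. P. Blom and Y. Bar-Shalom. The interacting multiple model algorithm for systems with Markovian switching coefficients. *IEEE Trans. Automat. Control* 33, 1988.

[5] B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automat. Control* 51, 2006.

[6] P. Alriksson and A. Rantzer. Observer synthesis for switched discrete-time linear systems using relaxed dynamic programming. *Mathematical Theory of Networks and Systems*, 2006.

[7] M. Sznaier, B. Yilmaz and F. Blanchini. Bounded complexity $\ell^\infty$ filters for switched systems. *American Control Conference*, 2011.

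[8] G. Ferrari-Trecate, D. Mignone and M. Morari. Moving horizon estimation for hybrid systems. *IEEE Trans. Automat. Control* 47, 2002.

[9] A. Alessandri, M. Baglietto and G. Battistelli. Receding-horizon estimation for switching discrete-time linear systems. *IEEE Trans. Automat. Control* 50, 2005.

[10] W. Hu. Generic stability implication from full information estimation to moving-horizon estimation. arXiv:2105.10125.

[11] J. D. Schiller, L. Grüne and M. A. Müller. Performance guarantees for optimization-based state estimation using turnpike properties. arXiv:2501.18385.

[12] M. Babaali and M. Egerstedt. Pathwise observability and controllability are decidable. *IEEE Conference on Decision and Control*, 2003.

[13] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3, 1972.

[14] G. D. Forney. The Viterbi algorithm. *Proc. IEEE* 61, 1973.

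[15] J. C. Willems. Deterministic least squares filtering. *J. Econometrics* 118, 2004.
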